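# The Worst-Case Classification Error of CVaR-Constrained Learning with Kernels

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider binary classification in a reproducing kernel Hilbert space under a constraint on the conditional value-at-risk (CVaR) of the loss, as proposed by Koppel, Zhang, Zhu, and Başar. We show that bounds on sub-optimality and constraint violation for this problem cannot be upgraded to near-optimal classification, because the exact solution can be wrong on most inputs. Fix a level $\alpha\in(1/2,1)$, a convex classification-calibrated loss, an analytic universal kernel such as the Gaussian, and any vanishing regularization schedule. For every tolerance $\gamma$ slightly above the loss of the zero function, we construct a distribution with Bayes error near $1-\alpha$ on which the population and empirical solutions have error near $\alpha$ infinitely often. For the hinge loss and the population solution, with ties resolved favorably, we prove that $\alpha$ is the largest possible limiting error. In the same setting, when $1<\gamma<2$ and $1-\alpha\le\min\{1/4,\,2(\gamma-1)^2/5\}$, we find the worst-case limiting excess error in closed form. Under a standard condition on the schedule, the hinge-loss method is consistent for all distributions if and only if $\gamma\ge2$. The extremal distributions are singular, but the population solution is also inconsistent on an example with uniformly distributed inputs.**

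## I. Introduction

Risk constraints are imposed on learning problems to protect against rare, large losses. Koppel, Zhang, Zhu, and Başar [1] propose to minimize a regularized expected loss over a reproducing kernel Hilbert space (RKHS) while keeping the CVaR [2] of the same loss, at level $\alpha$, below a tolerance $\gamma$. For expectation constraints, their primal-dual method accumulates $\mathcal O(\sqrt T)$ sub-optimality and $\mathcal O(T^{3/4})$ violation. Later work removes the violation [3] and, for vector variables, treats CVaR constraints directly [4]. The main application in [1] is a risk-aware support vector machine (SVM). Its experiments suggest that the constraint lowers confidence where classes overlap but leaves the decisions there correct.

It is natural to seek a theorem to this effect. Without constraints, a universal kernel and a calibrated convex loss yield the Bayes error as the regularization vanishes [5]–[7]. Known examples in which such losses classify very badly use a restricted function class [8].

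With CVaR, the known results concern calibration and degeneracy. The $\nu$-SVM minimizes a CVaR [9], and its parameter should exceed twice the Bayes error [10]. The average top-$k$ loss is calibrated when the tail is large enough [11], and CVaR destroys the propriety of scoring rules [12]. Closest to our mechanism, a hinge loss with an extra kink at the origin is minimized by zero on the ambiguous region [13], and this loss will appear below as a limiting Lagrangian. These results indicate that the score can collapse to zero. They do not determine the signs of a regularized kernel solution on the way to that limit, and those signs are the decisions.

In this work, we determine how wrong the signs can be. For every convex calibrated loss, a class of smooth kernels, and sufficiently tight tolerances, the error can return infinitely often to nearly $\alpha$ on a distribution with Bayes error near $1-\alpha$. No ties occur at those times. For the hinge loss and the population solution we prove a matching upper bound. We also show that, with ties resolved favorably, the worst-case limiting excess error equals

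$$\Gamma(\alpha,\gamma):=(2-\gamma)\Big(\sqrt{1-2(\gamma-1)(1-\alpha)}-\sqrt{2(2-\gamma)(1-\alpha)}\Big)^2\tag{1}$$

when $1<\gamma<2$ and $1-\alpha\le\min\{1/4,\,2(\gamma-1)^2/5\}$. We know of no earlier sharp bounds on the classification error of a CVaR-constrained kernel method.

Section II formulates the problem, and Section III constructs the distributions. Section IV proves the lower and upper bounds and draws the consequence for online methods. Section V evaluates (1), and Section VI concludes.

## II. Risk-Constrained Classification with Kernels

Let $P$ be a distribution of pairs $(x,y)\in\mathcal X\times\{\pm1\}$, with $\mathcal X\subset\mathbb R^p$. Let $\mathcal H$ be an RKHS on $\mathcal X$ with kernel $\kappa$ and norm $\|\cdot\|$. The loss of $f\in\mathcal H$ is $\ell_f(x,y)=\phi(yf(x))$. Throughout, $\beta:=1-\alpha$.

A *tail weight* is a random variable $q\in[0,1]$ with $\mathbb Eq=\beta$. For every bounded $Z$, tail weight $q$, and $z\in\mathbb R$,

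$$\mathbb E[qZ]\le\beta z+\mathbb E[Z-z]_+.\tag{2}$$

Equality holds exactly when, almost surely, $q=1$ on $\{Z>z\}$ and $q=0$ on $\{Z<z\}$. We then say that $q$ *thresholds $Z$ at $z$*. The maximum of the left side over $q$ and the minimum of the right side over $z$ both equal $\beta\,\mathrm{CVaR}_\alpha(Z)$ [2].

For a distribution $Q$ and $\lambda>0$, the problem of [1, Example 1] is

$$f_{Q,\lambda}=\operatorname*{argmin}_{f\in\mathcal H}\ R(f):=\mathbb E_Q[\ell_f]+\frac\lambda2\|f\|^2\quad\text{s.t.}\quad G(f):=\mathrm{CVaR}^Q_\alpha(\ell_f)-\gamma\le0.\tag{3}$$

The population solution is $f_\lambda:=f_{P,\lambda}$. Given a schedule $\lambda_T>0$, the empirical solution $\hat f_T$ solves (3) with $\lambda=\lambda_T$ and $Q$ the empirical distribution of $T$ independent samples.

We study the constraint as posed. The implementation in [1] instead moves the minimum over $z$ inside the expectation. Before smoothing, this gives the weaker constraint $\mathbb E\ell_f\le\gamma$.

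Let $\sigma(x)$ be a most likely label at $x$, and $\rho(x)\ge1/2$ its conditional probability. Put $\bar\rho=1-\rho$ and $m=\rho-\bar\rho$. The Bayes error is $\mathrm{Err}^*=\mathbb E\bar\rho$. We measure a classifier by

$$\mathrm{Err}(f)=P\big(yf(x)<0\big),\qquad \mathrm{Exc}(f)=\mathbb E\big[m\,\mathbf 1\{\sigma f<0\}\big].$$

Neither quantity charges for ties. The second is the excess error under the best tie-breaking rule, and it equals $\mathrm{Err}(f)-\mathrm{Err}^*$ when $P(f(x)=0)=0$.

**Assumption 1.** *The set $\mathcal X$ is compact and convex, with nonempty interior $\mathcal X^\circ$. The kernel is continuous and universal, i.e., $\mathcal H$ is dense in $C(\mathcal X)$.*

**Assumption 2.** *The loss $\phi:\mathbb R\to[0,\infty)$ is convex and differentiable at $0$, with $\phi'(0)<0$. Moreover, $1/2<\alpha<1$ and $\gamma>\phi(0)$.*

**Assumption 3.** *The kernel is $C^2$ on $\mathcal X^\circ\times\mathcal X^\circ$. Either it is real analytic there, or $p\ge2$ and it is constant on the diagonal and real analytic off the diagonal.*

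The condition on $\phi$ is equivalent to classification calibration for convex losses [6]. The condition on $\gamma$ makes $f=0$ strictly feasible, so (3) has a unique solution. Assumption 3 is needed only for the lower bounds. It covers Gaussian and inverse multiquadric kernels, and Matérn kernels with $\nu>1$ when $p\ge2$. We use two standard facts: universal kernels are strictly positive definite, and $C^2$ kernels have a $C^1$ feature map $x\mapsto\kappa(x,\cdot)$ [7, Ch. 4].

### A. Optimality Conditions

**Lemma 1.** *Under Assumptions 1–2, let $f=f_{Q,\lambda}$. Then $\mathbb E_Q\ell_f+\frac\lambda2\|f\|^2\le\phi(0)$. There are $z\in[0,\gamma]$, a tail weight $q$ that thresholds $\ell_f$ at $z$, and a multiplier*

$$0\le\theta\le\frac{\phi(0)}{\beta(\gamma-\phi(0))}$$

*such that $\theta\,\mathbb E_Q[q\ell_f]=\theta\beta\gamma$ and $f$ minimizes*

$$h\mapsto\mathbb E_Q[(1+\theta q)\ell_h]+\tfrac\lambda2\|h\|^2\quad\text{over }\mathcal H.\tag{4}$$

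*Proof:* The first claim follows by comparison with $0$. Slater's condition gives $\mu\ge0$ such that $f$ minimizes $R+\mu G$ and $\mu G(f)=0$. Comparison with $0$ then yields $\mu(\gamma-\phi(0))\le\phi(0)$. Set $\theta=\mu/\beta$.

The tail weights form a weakly compact convex subset of $L^2(Q)$, and (4) is convex in $h$ and affine in $q$. The minimax theorem therefore gives a saddle point $(f,q)$. If $\theta>0$, this $q$ maximizes $\mathbb E_Q[q\ell_f]$. If $\theta=0$, we may choose it to do so. Finally, take $z$ to be an $\alpha$-quantile of $\ell_f$. It minimizes the right side of (2) and lies in $[0,\gamma]$. ∎

## III. Construction of Adverse Distributions

We begin with finitely many atoms. One of them, the anchor, uses up the risk budget and forces the score to vanish at the others. We then split each of the other atoms into two nearby pieces. The regularizer prevents the solution from flattening across a pair, while the constraint centers the two values around zero. One piece therefore receives a negative score, even when its labels are mostly positive. Repeating the split at finer scales produces a single distribution.

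### A. Templates

Call $s>0$ *regular* if $\phi$ is differentiable at $\pm s$ and $\phi'(s)<0$. All but countably many small $s$ are regular.

A *template* consists of a regular $s$, a number $\theta^\circ>0$, positive masses $M_i^\pm$ for $0\le i\le n$ that sum to one, and numbers

$$0<b_i<\pi_i<1-a_i<1\qquad(1\le i\le n),$$

where $n\ge1$, such that

$$M_0^+\phi'(s)=(1+\theta^\circ)M_0^-\phi'(-s),\tag{5a}$$

$$M_i^+(1+\theta^\circ a_i)=M_i^-(1+\theta^\circ b_i)\qquad(1\le i\le n),\tag{5b}$$

$$M_0^-+\sum_{i\ge1}(a_iM_i^++b_iM_i^-)=\beta,\tag{5c}$$

$$M_0^-\big(\phi(-s)-\phi(0)\big)=\beta\big(\gamma-\phi(0)\big).\tag{5d}$$

Here $M_i^y$ is the mass of label $y$ at atom $i$, and atom $0$ is the anchor. By (5c), a tail weight $q^\circ$ is obtained by giving the labels $(+,-)$ the values $(0,1)$ at the anchor and $(a_i,b_i)$ at atom $i$. The number $\pi_i$ will be the proportion in which atom $i$ is split.

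Place the atoms at distinct nodes $x_0,\dots,x_n\in\mathcal X^\circ$, and let $\mathcal V=\operatorname{span}\{\kappa(x_i,\cdot):0\le i\le n\}$. Let $h_0\in\mathcal V$ equal $1$ at $x_0$ and $0$ at the other nodes. The nodes are *nondegenerate* if $\nabla h_0(x_i)\ne0$ for all $i\ge1$.

**Lemma 2.** *Under Assumptions 1 and 3, for fixed $x_0$ the nondegenerate choices of $(x_1,\dots,x_n)$ are dense.*

*Proof:* Each of the $n$ conditions is open, so it suffices to show that each is dense. Fix all nodes except $x_i$. Let $\tilde\kappa$ be the kernel of the subspace of functions vanishing at $x_j$ for $j\notin\{0,i\}$, which is a Schur complement of $\kappa$. Put $g(x)=\tilde\kappa(x_0,x)$ and $w(x)=\tilde\kappa(x,x)$.

When $x_i=x$, the function $h_0$ is a nonzero multiple of $\tilde\kappa(x_0,\cdot)-\frac{g(x)}{w(x)}\tilde\kappa(x,\cdot)$. The gradient of the latter at $x$ is $\nabla g-g\nabla w/(2w)$. If this vanished on a ball, then $g^2=Cw$ there for a constant $C$.

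By Assumption 3, $g$ and $w$ are analytic on a connected open set that omits at most finitely many points of $\mathcal X^\circ$. The identity therefore extends to that set, and by continuity to $\mathcal X^\circ$. At $x_0$ it gives $C=w(x_0)$. This is equality in the Cauchy–Schwarz inequality for $\tilde\kappa(x_0,\cdot)$ and every $\tilde\kappa(x,\cdot)$, contradicting strict positive definiteness. ∎

### B. Splitting the Atoms

For nondegenerate nodes, let $v_i=\nabla h_0(x_i)/|\nabla h_0(x_i)|^2$. Let $J_i^\pm$ be the closed ball with center $x_i\pm\delta v_i$ and radius $\delta^2$. To the sets $\{(x_0,y)\}$, $J_i^+\times\{y\}$, and $J_i^-\times\{y\}$ we assign the *nominal masses* $M_0^y$, $\pi_iM_i^y$, and $(1-\pi_i)M_i^y$, respectively.

**Lemma 3.** *Under Assumptions 1–3, fix a template and nondegenerate nodes. There is $\epsilon_0>0$ with the following property. Suppose that $0<\lambda\le\epsilon_0$ and $0<\delta\le\epsilon_0\lambda$. Suppose also that $Q$ is supported on the above $4n+2$ sets and gives each its nominal mass to within $\epsilon_0$. Then $f_{Q,\lambda}$ is positive at $x_0$, positive on every $J_i^+$, and negative on every $J_i^-$.*

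*Proof:* Otherwise there is a sequence of counterexamples with $\lambda\to0$, $\delta/\lambda\to0$, and masses tending to their nominal values. We suppress its index, write $f=f_{Q,\lambda}$, and take $\theta,z,q$ from Lemma 1. Put $J_0=\{x_0\}$ and $J_i=J_i^+\cup J_i^-$. Constants $C$ do not depend on the index.

*Step 1: the values at the nodes.* On $J_i$ we have $|f-f(x_i)|\le C\delta\|f\|\to0$. Both labels have mass bounded below on $J_i$, the expected loss is at most $\phi(0)$, and $\phi(-t)\to\infty$ as $t\to\infty$. Hence $f(x_i)$ is bounded. Pass to a subsequence on which

$$f(x_i)\to u_i,\quad\theta\to\bar\theta,\quad z\to\bar z,\quad\mathbb E_Q\big[q\,\mathbf 1_{J_i\times\{y\}}\big]\to S_i^y.$$

For $t\in\mathbb R^{n+1}$, define

$$\Lambda(t)=\sum_{i,y}M_i^y\phi(yt_i),\qquad S(t)=\sum_{i,y}S_i^y\phi(yt_i),\qquad S^\circ(t)=\sum_{i,y}q^\circ(i,y)M_i^y\phi(yt_i).$$

Comparing $f$ in (4) with a fixed interpolant of $t$ shows that $u$ minimizes $\Lambda+\bar\theta S$. Also, $\bar\theta S(u)=\bar\theta\beta\gamma$.

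Let $u^\circ=(s,0,\dots,0)$. Inequality (2) with threshold $\phi(0)$, together with (5d), gives $S(u^\circ)\le\beta\gamma=S^\circ(u^\circ)$. It follows that $\Lambda(u)\le\Lambda(u^\circ)$. By (5a), (5b), and convexity, $u^\circ$ minimizes $\Lambda+\theta^\circ S^\circ$. Using (2) and the feasibility of $f$, we obtain

$$\begin{aligned}\Lambda(u^\circ)+\theta^\circ\beta\gamma&\le\Lambda(u)+\theta^\circ S^\circ(u)\\&\le\Lambda(u)+\theta^\circ\Big(\beta\bar z+\sum_{i,y}M_i^y[\phi(yu_i)-\bar z]_+\Big)\le\Lambda(u^\circ)+\theta^\circ\beta\gamma.\end{aligned}$$

All of these are equalities. Thus $u$ minimizes $\Lambda+\theta^\circ S^\circ$, the weight $q^\circ$ thresholds its loss at $\bar z$, and $S^\circ(u)=\beta\gamma$.

For $i\ge1$ we have $a_i,b_i\in(0,1)$, so $\phi(u_i)=\phi(-u_i)=\bar z$. If $u_i\ne0$, this common value exceeds $\phi(0)$, and replacing $u_i$ by $0$ would decrease $\Lambda+\theta^\circ S^\circ$. Hence $u_i=0$ and $\bar z=\phi(0)$. At the anchor, $\phi(u_0)\le\bar z$ gives $u_0\ge0$. Then $S^\circ(u)=S^\circ(u^\circ)$ gives $u_0=s$.

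*Step 2: the slopes.* Let $h$ be the orthogonal projection of $f$ onto $\mathcal V$. Since $f-h$ vanishes at the nodes, $|f-h|\le C\delta\|f-h\|$ on the support of $Q$. Both functions are bounded there, and $\phi$ is locally Lipschitz. Comparing them in (4) gives

$$\tfrac\lambda2\|f-h\|^2\le C\delta\|f-h\|.$$

Thus $\|f-h\|\to0$, and Step 1 implies $f\to sh_0$ in $\mathcal H$. The gradients then converge locally uniformly, so

$$f=f(x_i)\pm s\delta+o(\delta)\quad\text{uniformly on }J_i^\pm.\tag{6}$$

*Step 3: the signs.* Since $\phi(s)<\bar z<\phi(-s)$, we have $S_0^+=0$ and $S_0^-=M_0^-$. The first-order condition for $\Lambda+\bar\theta S$ at $u_0=s$, compared with (5a), gives $\bar\theta=\theta^\circ$. The conditions at $u_i=0$, compared with (5b), give

$$S_i^+-a_iM_i^+=S_i^--b_iM_i^-=:\xi_i.$$

By (5c), $\sum_{i\ge1}\xi_i=0$.

Write $z=\phi(-r)$ with $r\to0$. On $J_i$ for $i\ge1$, thresholding means that $q>0$ implies $yf\le-r$, and that $q<1$ implies $yf\ge-r$.

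If $\xi_i\ge0$, both labels eventually carry positive tail mass on $J_i$. So $f\le-r$ somewhere on $J_i$, and $f\ge r$ somewhere on $J_i$. By (6),

$$|f(x_i)|\le s\delta-r+o(\delta).\tag{7}$$

If $\xi_i\le0$, then $S_i^+<(1-\pi_i)M_i^+$ and $S_i^-<\pi_iM_i^-$. So eventually $q<1$ on part of $J_i^-\times\{+1\}$ and on part of $J_i^+\times\{-1\}$. Hence $f\ge-r$ somewhere on $J_i^-$, and $f\le r$ somewhere on $J_i^+$. By (6),

$$|f(x_i)|\le r-s\delta+o(\delta).\tag{8}$$

The $\xi_i$ sum to zero, so each of (7) and (8) holds for at least one $i$. This forces $r=s\delta+o(\delta)$, and then $f(x_i)=o(\delta)$ for all $i\ge1$. Therefore $f=\pm s\delta+o(\delta)$ on $J_i^\pm$, while $f(x_0)\to s$. This contradicts the choice of the sequence. ∎

Lemma 3 does not depend on how mass is arranged inside the balls. It therefore applies to empirical distributions, and it survives further splitting. We exploit this by a multiscale argument in the style of the slow-rate constructions in [14, Ch. 7].

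**Lemma 4.** *Under Assumptions 1–3, fix a template and a positive sequence $\lambda_T\to0$. There are a distribution $P$ with $\mathrm{Err}^*=\sum_{i\ge0}\min(M_i^+,M_i^-)$ and times $T_1<T_2<\cdots$ such that $f_{\lambda_{T_j}}$ has no zero on the support of the inputs and has error*

$$M_0^-+\sum_{i\ge1}\big[(1-\pi_i)M_i^++\pi_iM_i^-\big].\tag{9}$$

*The same holds for $\hat f_{T_j}$ with probability at least $1-2^{-j}$.*

*Proof:* Start with nondegenerate nodes. Enclose $x_1,\dots,x_n$ in the interiors of disjoint closed balls in $\mathcal X^\circ\setminus\{x_0\}$.

At stage $j$, let $\epsilon_j$ be the constant of Lemma 3 for the current template and nodes. Choose $T_j>T_{j-1}$ with $\lambda_{T_j}\le\epsilon_j$ and $2(4n+2)\exp(-2T_j\epsilon_j^2)\le2^{-j}$, where $n$ is the current number of non-anchor atoms. Choose $\delta\le\min\{\epsilon_j\lambda_{T_j},1/j\}$ so small that the balls $J_i^\pm$ are disjoint and lie in the current ball around $x_i$.

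Replace atom $i$ by two atoms with masses $\pi_iM_i^\pm$ and $(1-\pi_i)M_i^\pm$, both inheriting $a_i,b_i,\pi_i$. This preserves (5a)–(5d) and the value of (9). By Lemma 2, the new nodes can be placed nondegenerately in the interiors of $J_i^+$ and $J_i^-$, which become the current balls.

To sample from $P$, draw $(i,y)$ from the initial template. If $i=0$, set $x=x_0$. Otherwise descend through the nested balls, independently choosing the $+$ ball with probability $\pi_i$ at each stage, and let $x$ be the point of intersection. The conditional law of $y$ is constant on each initial ball, which gives $\mathrm{Err}^*$.

At every stage, $P$ has exactly the nominal masses. By Hoeffding's inequality, the empirical masses at time $T_j$ are within $\epsilon_j$ of them with probability at least $1-2^{-j}$. Lemma 3 now gives the signs on the whole support, and hence (9). ∎

## IV. Error Analysis

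### A. Lower Bounds

It remains to choose the templates.

**Theorem 1.** *Let Assumptions 1–3 hold, let $\lambda_T\to0$ be any positive sequence, and let $\epsilon>0$.*

*(i) There is $\gamma_0>\phi(0)$, depending only on $\phi,\alpha,\epsilon$, such that for every $\gamma\in(\phi(0),\gamma_0)$ some distribution satisfies*

$$\mathrm{Err}^*\le1-\alpha+\epsilon,\qquad\limsup_{T\to\infty}\mathrm{Err}(f_{\lambda_T})\ge\alpha-\epsilon.$$

*(ii) Let $s$ be regular with $\phi(-s)>\gamma$, and put*

$$\chi=\frac{\gamma-\phi(0)}{\phi(-s)-\phi(0)},\quad\omega=\frac{\phi'(-s)}{\phi'(s)},\quad c=1-(1+\omega)\chi\beta,\quad d=2(1-\chi)\beta.$$

*If $c>d$, some distribution satisfies*

$$\limsup_{T\to\infty}\mathrm{Exc}(f_{\lambda_T})\ge\frac{1-\chi}{1-\chi+\omega\chi}\big(\sqrt c-\sqrt d\big)^2-\epsilon.\tag{10}$$

*On the same distributions, both conclusions hold almost surely for $\hat f_T$.*

*Proof:* By Lemma 4 and the Borel–Cantelli lemma, it suffices to exhibit suitable templates. Let $\tau>0$ be small.

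For (i), fix a regular $s$, and take $n=2$ and $\theta^\circ=\tau^{-2}$. Set

$$M_1^\pm=\tfrac12w_1,\qquad a_1=b_1=\tfrac12-\tau,\qquad\pi_1=\tfrac12,$$

$$M_2^+=(1-\tau)w_2,\quad M_2^-=\tau w_2,\quad a_2=\tau^2,\quad b_2=2\tau-3\tau^2,\quad\pi_2=2\tau.$$

Then (5b) holds. Define the anchor masses by (5d) and (5a). For fixed $\tau$, they tend to zero as $\gamma\downarrow\phi(0)$. The remaining requirements are

$$w_1+w_2=1-M_0^+-M_0^-,\qquad(\tfrac12-\tau)w_1+(3\tau^2-4\tau^3)w_2=\beta-M_0^-.$$

Letting first $\gamma\downarrow\phi(0)$ and then $\tau\downarrow0$, the solution $(w_1,w_2)$ tends to $(2\beta,1-2\beta)$, whose entries are positive. The Bayes error tends to $\beta$, and (9) tends to $\beta+(1-2\beta)=\alpha$. Fixing $\tau$ small and then $\gamma_0$ close to $\phi(0)$ proves (i).

For (ii), take $n=1$ and

$$\theta^\circ=\frac{c-\sqrt{cd}}{\omega\chi\beta+d/2-2\tau},\qquad M_0^-=\chi\beta,\qquad M_0^+=\omega(1+\theta^\circ)\chi\beta,$$

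$$M_1^-=\tfrac12\sqrt{cd},\qquad M_1^+=M_1^-+\theta^\circ(d/2-2\tau).$$

Define $a_1,b_1$ by $a_1M_1^+=\tau$ and $b_1M_1^-=d/2-\tau$, and set $\pi_1=\sqrt{d/c}$. The masses sum to one, and (5a)–(5d) hold by substitution. For small $\tau$ we have $0<b_1<\pi_1<1-a_1<1$.

Since $\omega\ge1$, the label $+1$ is the more likely one at both atoms. Hence (9) exceeds the Bayes error by $(1-\pi_1)(M_1^+-M_1^-)$. As $\tau\downarrow0$, this tends to the main term of (10). ∎

For the logistic and exponential losses every $s>0$ is regular. Thus every fixed tolerance leads to inconsistency once $\alpha$ is close enough to one.

For the hinge loss $\phi(t)=[1-t]_+$ and $1<\gamma<2$, any $s\in(\gamma-1,1)$ gives $\omega=1$ and $c-d=1-2\beta>0$. As $s\uparrow1$, the main term of (10) tends to $\Gamma(\alpha,\gamma)>0$.

### B. Matching Upper Bounds

In this subsection and the next, $\phi$ is the hinge loss. We use the following result of [6]. If $\psi\ge0$ is convex and differentiable at $0$ with $\psi'(0)<0$, then convergence of $\mathbb E\psi(yf_k(x))$ to its infimum over measurable functions implies convergence of the misclassification probability to $\mathrm{Err}^*$.

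Let $\lambda_k\to0$ and $f_k=f_{\lambda_k}$, with $\theta_k,z_k,q_k$ from Lemma 1. Write

$$u_k=\sigma f_k,\qquad a_k(x)=q_k(x,\sigma(x)),\qquad b_k(x)=q_k(x,-\sigma(x)),$$

choosing versions that obey the thresholding rule at every $x$.

**Lemma 5.** *Under Assumptions 1–2, there is a subsequence along which $\theta_k\to\theta$, $(a_k,b_k)\to(a,b)$ weakly in $L^2$, and one of the following holds.*

*(a) $\mathrm{Exc}(f_k)\to0$ and $\limsup\mathrm{Err}(f_k)\le\mathrm{Err}^*$.*

*(b) $\theta>0$, $P(u_k<0,\ \bar\rho=0)\to0$, and there is a partition $\mathcal X=A\cup B$ with $\mathbb E[\bar\rho\mathbf 1_A]\ge(\gamma-1)\beta$ such that, almost surely,*

$$a=0,\ \ \bar\rho b=\bar\rho,\ \ m\ge\theta\bar\rho\ \text{ on }A;\qquad\bar\rho b=\rho a+m/\theta\ \text{ on }B.\tag{11}$$

*Proof:* By boundedness, we may assume the stated convergences, as well as $z_k\to z$ and $\mathbb E\ell_{f_k}\to L^*$. We may also assume that $u_k$, clipped to $[-1,1]$, converges weakly to some $u$. Note that $\mathbb E[\rho a+\bar\rho b]=\beta$. For integrable $v$, define

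$$L(v)=\mathbb E[\rho\phi(v)+\bar\rho\phi(-v)],\qquad S(v)=\mathbb E[\rho a\phi(v)+\bar\rho b\phi(-v)],$$

$$N_z(v)=\beta z+\mathbb E\big[\rho[\phi(v)-z]_++\bar\rho[\phi(-v)-z]_+\big].$$

Compare $f_k$ with a fixed $h\in\mathcal H$ in (4) and pass to the limit. Since $\mathcal H$ is dense in $L^1$ and $\phi$ is Lipschitz, we obtain for all integrable $v$

$$L^*+\theta\beta\gamma\le L(v)+\theta S(v)\le L(v)+\theta N_z(v),\tag{12}$$

where the second inequality is (2). Clipping increases neither $\phi(v)$ nor $\phi(-v)$. Weak lower semicontinuity therefore gives

$$L(u)\le L^*,\qquad N_z(u)\le\beta\gamma.\tag{13}$$

Thus (12) holds with equalities at $v=u$.

Since $N_{z_k}(u_k)\le\beta\gamma$ and $N_z$ is Lipschitz in $z$, (12) also shows that $f_k$ is a minimizing sequence for the loss $\psi=\phi+\theta[\phi-z]_+$. If $\theta=0$ or $z\ne1$, this loss has a negative derivative at $0$, and (a) follows from [6].

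Suppose now that $\theta>0$ and $z=1$, so that $\psi$ is the loss of [13]. The equalities in (12) show that $(a,b)$ thresholds the loss of $u$ at $1$, that $N_1(u)=\beta\gamma$, and that $u$ minimizes $L+\theta S$. On $[-1,1]$, the integrand of $L+\theta S$ is affine in $v$ with slope $-D$, where

$$D=\rho(1+\theta a)-\bar\rho(1+\theta b).$$

Hence $u=1$ where $D>0$, and $u=-1$ where $D<0$.

Where $u<0$, thresholding gives $a=1$ and $\bar\rho b=0$, so $D>0$, a contradiction. Thus $u\ge0$ almost surely. Let $A=\{u>0\}$ and let $B$ be its complement. On $A$, thresholding gives $a=0$ and $\bar\rho b=\bar\rho$, and we have $D\ge0$. On $B$ we have $D=0$. This proves (11).

The identity $N_1(u)=\beta\gamma$ reads $\mathbb E[\bar\rho u]=(\gamma-1)\beta$, which gives the bound on $\mathbb E[\bar\rho\mathbf 1_A]$. Finally, $u=1$ on $\{\bar\rho=0\}$. The clipped functions are at most $1$, so they converge to $1$ in $L^1$ on that set. ∎

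**Theorem 2.** *Let Assumptions 1–2 hold with the hinge loss. For every distribution and every $\gamma>1$,*

$$\limsup_{\lambda\to0}\mathrm{Err}(f_\lambda)\le\alpha.\tag{14}$$

*If $1<\gamma<2$ and $1-\alpha\le\min\{1/4,\,2(\gamma-1)^2/5\}$, then for every distribution*

$$\limsup_{\lambda\to0}\mathrm{Exc}(f_\lambda)\le\Gamma(\alpha,\gamma).\tag{15}$$

*Under Assumption 3, (14) becomes an equality after taking the supremum over $P$ and $\gamma$. Likewise, (15) becomes an equality after taking the supremum over $P$.*

*Proof:* The equalities follow from Theorem 1 once the upper bounds are established. Take a sequence attaining the relevant upper limit and apply Lemma 5. Both bounds hold in case (a), so assume (b). Put

$$e=2(\gamma-1)\beta,\qquad c=1-e,\qquad d=2(2-\gamma)\beta.$$

Substituting (11) into $\mathbb E[\rho a+\bar\rho b]=\beta$ gives

$$\mathbb E[(2\rho a+m/\theta)\mathbf 1_B]\le d/2.\tag{16}$$

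After passing to a further subsequence, either $z_k<1$ for all $k$, or $z_k\ge1$ for all $k$.

*Case $z_k<1$.* Every misclassified pair has $q_k=1$. Therefore $\mathrm{Err}(f_k)\le\beta<\alpha$ and $\mathbf 1\{u_k<0\}\le a_k$. Since $m\le\rho$, (11) and (16) give

$$\limsup\mathrm{Exc}(f_k)\le\mathbb E[\rho a\mathbf 1_B]\le(2-\gamma)\beta/2.\tag{17}$$

*Case $z_k\ge1$.* Now $b_k\le\mathbf 1\{u_k\ge0\}$ and $a_k\le\mathbf 1\{u_k\le0\}$. Hence

$$1-\mathrm{Err}(f_k)\ge\mathbb E[\rho b_k+\bar\rho a_k]=\beta+\mathbb E[m(b_k-a_k)].$$

By (11), $b\ge a$ almost surely. This completes the proof of (14).

Continuing with this case, let $1<\gamma<2$. Set $U=\mathbb E[m\mathbf 1_B]$, $V=2\mathbb E[\bar\rho\mathbf 1_B]$, and $t=2U/\theta$. Since $\mathbf 1\{u_k<0\}\le1-b_k$, Lemma 5 gives

$$\limsup\mathrm{Exc}(f_k)\le U-\mathbb E[mb\mathbf 1_B].$$

We may assume $U>0$. On $B$ we have $\bar\rho>0$ and $1\ge b\ge m/(\theta\bar\rho)$. Thus $t\le V$, and the Cauchy–Schwarz inequality gives $\mathbb E[mb\mathbf 1_B]\ge tU/V$. By (16), $t\le d$. Moreover,

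$$1=\mathbb E[m+2\bar\rho]\ge U+V+(\theta+2)\frac e2=U\Big(1+\frac et\Big)+V+e.$$

Combining these estimates with $V+ct/V\ge2\sqrt{ct}$, we obtain

$$\limsup\mathrm{Exc}(f_k)\le\frac t{t+e}(c-V)\Big(1-\frac tV\Big)\le\frac t{t+e}\big(\sqrt c-\sqrt t\big)^2=:F(t).\tag{18}$$

It remains to compare (17) and (18) with $F(d)=\Gamma(\alpha,\gamma)$. For $0<t<c$, we have $F'(t)\ge0$ exactly when $e\sqrt c\ge\sqrt t\,(t+2e)$. So $F$ is nondecreasing on $(0,d]$ provided that

$$(\gamma-1)^2c\ge\gamma^2d,\quad\text{or equivalently}\quad(\gamma-1)^2\ge2\beta\big[1+(\gamma-1)(2-\gamma)\big].$$

The bracket is at most $5/4$, so this follows from $\beta\le2(\gamma-1)^2/5$. Thus (18) is at most $\Gamma(\alpha,\gamma)$. The same condition gives

$$(\sqrt c-\sqrt d)^2\ge c/\gamma^2\ge(1-2\beta)/4\ge\beta/2,$$

where the last step uses $\beta\le1/4$. Hence (17) is also at most $\Gamma(\alpha,\gamma)$. ∎

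The upper bounds in Theorem 2 concern the population solution. For the empirical solution, a simpler bound locates the consistency threshold and is asymptotically sharp as $\alpha\uparrow1$.

**Corollary 1.** *Let Assumptions 1–3 hold with the hinge loss, and suppose that $\lambda_T\to0$ and $T\lambda_T\to\infty$. Fix any tie-breaking rule, and let $\mathcal E$ be the supremum over $P$ of the upper limit of the expected excess error of $\hat f_T$. Then $\mathcal E=0$ for $\gamma\ge2$, whereas*

$$0<\Gamma(\alpha,\gamma)\le\mathcal E\le2-\gamma\qquad\text{for }1<\gamma<2.$$

*In the latter range, $\mathcal E\to2-\gamma$ as $\alpha\uparrow1$.*

*Proof:* The lower bound follows from the templates of Theorem 1(ii) and the probability estimate in Lemma 4.

For the upper bound, let $t=\min\{\gamma-1,1\}$. By universality, $t\sigma$ is an $L^1$ limit of functions $h\in\mathcal H$ with $|h|\le t$ everywhere. Each has loss at most $\gamma$, so it is feasible for every $Q$. On the ball $\|f\|^2\le2/\lambda_T$, the expected uniform deviation between empirical and population hinge risks is $\mathcal O((T\lambda_T)^{-1/2})$ [15]. The expected hinge risk of $\hat f_T$ therefore has upper limit at most the risk of $t\sigma$, which is $1-t\,\mathbb Em$.

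The optimal hinge risk is $1-\mathbb Em$, and excess error is at most excess hinge risk [5]. Thus $\mathcal E\le1-t$. The last claim follows from (1). ∎

### C. Uniformly Distributed Inputs

Theorem 1 uses singular distributions and a subsequence of regularizers. Inconsistency of the population solution needs neither.

**Theorem 3.** *Let Assumptions 1–2 hold with the hinge loss, and let $1<\gamma<2$. There is a distribution, independent of the kernel, with uniform inputs and $\mathrm{Err}^*<1-\alpha$, such that*

$$\limsup_{\lambda\to0}P\big(yf_\lambda(x)<0\big)\le1-\alpha\le\liminf_{\lambda\to0}P\big(yf_\lambda(x)\le0\big).$$

*For the Gaussian kernel, $\mathrm{Err}(f_\lambda)\to1-\alpha$.*

*Proof:* Fix $s\in(\gamma-1,1)$ and put $\chi=(\gamma-1)/s$. Choose $\bar\rho_0<\beta$ so close to $\beta$ that

$$w_0:=\chi\beta/\bar\rho_0<1,\qquad\tau:=\frac{(1-\chi)\beta}{1-w_0}\in\big(\bar\rho_0,\tfrac12\big).$$

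Let $m_0=1-2\bar\rho_0$, and define $m_1\in(0,m_0)$ by $(1-m_1^2/m_0)/2=\tau$. Partition $\mathcal X$ into sets $\mathcal X_0,\mathcal X_1$ of uniform probabilities $w_0,1-w_0$. Let $P(y=1\mid x)=(1+m_i)/2$ on $\mathcal X_i$. Since $(1-m_1)/2<\tau$, the Bayes error is less than $\beta$.

Equations (5a)–(5d) hold for these two regions with

$$\theta^\circ=1/\bar\rho_0-2,\qquad a^\circ=\tfrac12(1-m_1/m_0),\qquad b^\circ=1-a^\circ,$$

where $a^\circ,b^\circ$ are the tail weights on $\mathcal X_1$. Hence $u^\circ=s\mathbf 1_{\mathcal X_0}$ minimizes the hinge risk weighted by $1+\theta^\circ q^\circ$, with value $L(u^\circ)+\theta^\circ\beta\gamma$. Also, $N_1(u^\circ)=\beta\gamma$.

Take any subsequence as in the proof of Lemma 5. Comparing $u^\circ$ with $u$ in this weighted risk, and using (2) and (13), gives $L(u^\circ)\le L^*$. Since $S(u^\circ)\le N_1(u^\circ)$, the first inequality of (12) is an equality at $u^\circ$, and $L(u^\circ)=L^*$.

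Because $|u^\circ|<1$, it follows that $D=0$ almost surely. As $m>0$, this forces $\theta>0$, and so $S(u^\circ)=N_1(u^\circ)$. Thus $(a,b)=(0,1)$ on $\mathcal X_0$, and $\theta=\theta^\circ$. The averages of $a$ and $b$ on $\mathcal X_1$ then solve the nonsingular linear system (5b)–(5c), so they equal $a^\circ$ and $b^\circ$. Consequently,

$$\mathbb E[a_k+b_k]\to1.\tag{19}$$

If $z_k>1$, then $a_k\le\mathbf 1\{u_k<0\}$ and $b_k\le\mathbf 1\{u_k>0\}$. If $z_k<1$, then $a_k\ge\mathbf 1\{u_k\le0\}$ and $b_k\ge\mathbf 1\{u_k\ge0\}$. In either case, (19) makes both inequalities asymptotically tight in $L^1$ and forces $P(u_k=0)\to0$. The error then tends to $\mathbb E[\rho a_k+\bar\rho b_k]=\beta$. If $z_k=1$, thresholding directly gives $P(yf_k<0)\le\beta\le P(yf_k\le0)$.

For the Gaussian kernel, $f_k$ is real analytic. It is eventually nonzero because $L^*=L(u^\circ)<1$. Its zero set therefore has probability zero. ∎

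### D. Consequence for Online Methods

We return to a general loss. The bad decisions belong to the optimizer itself, so faster optimization cannot remove them.

**Corollary 2.** *In the setting of Theorem 1(i), there are arbitrarily small $\lambda>0$ for which the following holds. Suppose that a method run for $N$ rounds on (3), with $Q=P$, produces $g_1,\dots,g_N\in\mathcal H$ such that*

$$\sum_{t=1}^N\mathbb E[R(g_t)-R(f_\lambda)]\le o(N),\qquad\mathbb E\Big[\sum_{t=1}^NG(g_t)\Big]_+=o(N).$$

*Then $\lim_{N\to\infty}N^{-1}\sum_{t=1}^N\mathbb E\,\mathrm{Err}(g_t)\ge\alpha-\epsilon$.*

*Proof:* Take $\lambda=\lambda_{T_j}$ from Lemma 4, and let $\mu$ be the multiplier in the proof of Lemma 1. Strong convexity gives

$$\tfrac\lambda2\|g-f_\lambda\|^2\le R(g)-R(f_\lambda)+\mu G(g)\qquad\text{for all }g\in\mathcal H.$$

Hence $N^{-1}\sum_t\mathbb E\|g_t-f_\lambda\|^2\to0$. The function $|f_\lambda|$ is bounded away from zero on the compact support of the inputs. So every $g$ close enough to $f_\lambda$ in norm has the same error, and Markov's inequality completes the proof. ∎

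In particular, the conclusion applies to any method that achieves the rates of [1, Theorem 2], or better ones, for the exact CVaR constraint.

## V. Numerical Values

The table evaluates (1). Every entry lies in the range of Theorem 2. Each is therefore the exact worst-case limit of $\mathrm{Exc}$ for the population Gaussian-kernel SVM, rounded to three decimals.

| | $\gamma=1.5$ | $\gamma=1.75$ | $\gamma=1.9$ |
|---|---|---|---|
| $\alpha=0.90$ | 0.200 | 0.122 | 0.058 |
| $\alpha=0.95$ | 0.282 | 0.161 | 0.073 |
| $\alpha=0.99$ | 0.401 | 0.212 | 0.090 |

The multi-class experiment of [1] uses $\alpha=0.9$ and $\gamma=2$. In the two-class problem, Corollary 1 shows that this is the smallest tolerance that is consistent for all distributions. At that tolerance the constraint is already satisfied by the unconstrained hinge minimizer $\sigma$. At the same level $\alpha=0.9$, a tolerance close to $1$ permits an error close to $90\%$ on a problem whose Bayes error is close to $10\%$.

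## VI. Conclusion

We have shown that a CVaR constraint can reverse the decisions of a kernel classifier, even when the kernel is universal, the loss is calibrated, and the problem is solved exactly. Splitting atoms along the slope of the solution produces errors near $\alpha$ for tight tolerances. For the hinge loss and the population solution, a limiting duality argument shows that this is the worst case and gives the exact worst-case excess error in an explicit parameter range.

Three questions remain open. The first is the exact excess error outside that range. The second is the worst case over input distributions with bounded densities. The third is the extension to more than two classes.
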